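\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{prob}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}

\begin{document}

\title{An Equalizer Proof of Linear Solvability for\\ Cross-Log-Likelihood Stochastic Differential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a simpler proof of a theorem of Tomar and Tanaka: in a cross-log-likelihood game with nonsingular interaction matrix, classical solutions of the coupled Hamilton-Jacobi-Bellman (HJB) system correspond to positive classical solutions of decoupled linear equations. We observe that the HJB system says that one affine function of the control vanishes identically. Row operations preserve this condition, so the theorem reduces to the one-player case. On path space, the same idea yields the Nash equilibrium measures without stochastic calculus or dynamic programming, provided that the reference measures are equivalent and the normalizing path integrals are finite.
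\end{abstract}

\section{Introduction}

Feedback Nash equilibria of stochastic differential games are described by systems of nonlinear HJB equations, and these systems rarely separate into one equation per player. For a single controller paying a Kullback-Leibler (KL) cost, much more is known. The logarithmic, or Cole-Hopf, transformation makes the Bellman equation linear \cite{fleming,kappen,todorov}, and the Gibbs variational formula gives the optimal path measure \cite{dupuis,theodorou}.

Tomar and Tanaka \cite{tomar} extended linear solvability to an $N$-player general-sum game whose costs are coupled through log-likelihood ratios, with weights given by a matrix $\alpha$. Their main result \cite[Thm.~2]{tomar} linearizes and decouples the HJB system by a multivariate Cole-Hopf transformation. Its proof, the only one we know of, differentiates the transformation, substitutes the derivatives into the coupled system, cancels the quadratic cross terms against the Hessian terms, and collects the rest into a multiple of $\alpha$. Their route from the game to its equilibrium measures also uses a Girsanov computation of the costs, dynamic programming, and the Feynman-Kac formula.

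The idea used here comes from discrete-time routing games. Tanaka, Nekouei, Pedram and Johansson \cite[Lem.~2]{tanaka} showed that all policies cost the same once the logarithmic term is frozen at equilibrium, and called this the \emph{equalizer property}. The closest precedent is the multi-team version of Pedram and Tanaka \cite[Lem.~2 and App.~B]{pedram}, who also invert the interaction matrix in the stationarity conditions at each step of a backward induction. For one diffusion, a related fact is that the optimal control is a zero-variance importance sampler \cite{thijssen}.

Our contribution is to note that the continuous-time HJB system is \emph{equivalent} to an equalizer identity, in which every row contains the same differential operator. The interaction matrix can then be removed before any nonlinear change of variables is made. This has two consequences.
\begin{itemize}
\item Theorem~\ref{thm:pde}, which is \cite[Thm.~2]{tomar} in full, follows from the scalar chain rule. The coupled substitution and the cancellation of cross terms are not needed.
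\item Theorem~\ref{thm:measure} verifies the equilibrium measures of \cite[Thm.~4]{tomar} from the nonnegativity of the KL divergence alone. It needs only equivalent reference measures and finite normalizing constants.
\end{itemize}
The original PDE computation is itself short, so the larger saving is the second.

Section~\ref{sec:problem} recalls the game and its HJB system, and Section~\ref{sec:main} proves the two theorems. Section~\ref{sec:feedback} links them when the linear equations have bounded positive classical solutions. Section~\ref{sec:example} treats an example. No result of \cite{tomar} is used in the proofs.

\section{Problem Formulation}
\label{sec:problem}

Superscripts $i,j,k\in\{1,\dots,N\}$ label players. Dropping the superscript of a scalar quantity gives the column vector over all players, on which $\log$, $\exp$ and differential operators act componentwise. The interaction matrix $\alpha\in\mathbb{R}^{N\times N}$ is nonsingular with $\alpha_{ii}>0$, and $\beta:=\alpha^{-1}$. It need not be symmetric.

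Fix an initial time $t<T$ and state $x\in\mathbb{R}^n$. The state is driven by an $\mathbb{R}^m$-valued input $v$ through
\begin{equation*}
dx_s=f(x_s)\,ds+g(x_s)\,dv_s,\qquad x_t=x,
\end{equation*}
and $\Omega$ is the space of continuous state-input paths on $[t,T]$. Player $i$ has a nominal feedback $\bar u^i$ and a reference measure $R^i$ on $\Omega$, under which $dv_s=\bar u^i_s\,ds+d\bar w^i_s$ with $\bar w^i$ a standard Wiener process.

A feedback $u^i=\bar u^i+p^i$ \emph{induces} the probability measure $P^i$ if
\begin{equation}
\log\frac{dP^i}{dR^i}=\int_t^T (p^i_s)^\top d\bar w^i_s-\frac12\int_t^T\|p^i_s\|^2\,ds.
\label{eq:induce}
\end{equation}
By Girsanov's theorem, $dv_s=u^i_s\,ds+dw^i_s$ then holds with $w^i$ a Wiener process under $P^i$.

Given running costs $C^i$ and terminal costs $\Psi^i$, let $F^i:=\int_t^T C^i_s(x_s)\,ds+\Psi^i(x_T)$, taken to be finite and measurable. At a profile $\boldsymbol P=(P^1,\dots,P^N)$, player $i$ pays
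\begin{equation}
\cJ^i(\boldsymbol P):=\E_{P^i}\Big[F^i+\sum_{j}\alpha_{ij}\log\frac{dP^j}{dR^j}\Big].
\label{eq:cost}
\end{equation}
This equals the sum of separate expectations used in \cite{tomar} whenever that sum is defined. Since $dP^j/dR^j$ is evaluated on the paths of every player, the model requires the $R^j$ to be mutually equivalent, and we assume this whenever \eqref{eq:cost} is used.

\begin{prob}
\label{prob:nash}
Find feedbacks whose induced profile $\boldsymbol P^*$ satisfies $\cJ^i(\boldsymbol P^*)\le\cJ^i(Q,P^{-i*})$ for each $i$ and each probability measure $Q\ll R^i$. Here $P^{-i*}$ lists the other players' measures.
\end{prob}

To write the HJB system, define for $a\in\mathbb{R}^m$
\begin{align*}
\cL^a\varphi&:=\partial_t\varphi+(f+ga)^\top\nabla\varphi+\tfrac12\mathrm{Tr}(gg^\top\nabla^2\varphi),\\
\ell^j(a)&:=(a-\bar u^j)^\top p^j-\tfrac12\|p^j\|^2.
\end{align*}
These are the drifts of $\varphi_s(x_s)$ and of player $j$'s log-likelihood \eqref{eq:induce} when the input has drift $a$. Both are \emph{affine} in $a$. The HJB system for the value functions $J^i_t(x)$ is
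\begin{subequations}
\label{eq:hjb}
\begin{gather}
p^i=-\sum_k\beta_{ik}\,g^\top\nabla J^k,\label{eq:hjb_a}\\
C^i+\cL^{\bar u^i}J^i+\sum_j\alpha_{ij}\,\ell^j(\bar u^i)=0,\label{eq:hjb_b}
\end{gather}
\end{subequations}
for all $i$, with $J_T=\Psi$. This is \cite[eq.~(15)]{tomar} term by term. Indeed, with $p^j$ defined by \eqref{eq:hjb_a}, the sum in \eqref{eq:hjb_b} reads
\begin{multline*}
\sum_{j\ne i}\alpha_{ij}(\bar u^j-\bar u^i)^\top g^\top\sum_k\beta_{jk}\nabla J^k\\
-\frac12\sum_j\alpha_{ij}\Big\|\sum_k\beta_{jk}\,g^\top\nabla J^k\Big\|^2,
\end{multline*}
and the last term is written there with Kronecker products.

We call a function \emph{classical} if it is continuous on $[0,T]\times\mathbb{R}^n$ and $C^{1,2}$ for $t<T$.

\section{Main Results}
\label{sec:main}

We begin by reading the two lines of \eqref{eq:hjb} as the slope and one value of an affine function.

\begin{lem}[Equalizer Form]
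\label{lem:equalizer}
At any point $(t,x)$, the system \eqref{eq:hjb} holds if and only if
\begin{equation}
C+\cL^aJ+\alpha\,\ell(a)=0\quad\text{for all }a\in\mathbb{R}^m.
\label{eq:equalizer}
\end{equation}
\end{lem}

\begin{proof}
Row $i$ of \eqref{eq:equalizer} is affine in $a$, so it vanishes identically if and only if its slope and its value at $a=\bar u^i$ are zero. The slopes are $g^\top\nabla J^i+\sum_j\alpha_{ij}p^j$, and their vanishing is \eqref{eq:hjb_a}. The vanishing of the values is \eqref{eq:hjb_b}.
\end{proof}

\begin{defn}[Multivariate Cole-Hopf Transformation \cite{tomar}]
\label{def:ch}
Set $Z:=\exp(-\beta J)$, so that $J=-\alpha\log Z$. This is a bijection between classical $J$ and positive classical $Z$. We also write $c:=\beta C$, $\psi:=\beta\Psi$ and $S:=\beta F$.
\end{defn}

\begin{thm}[Linearization]
\label{thm:pde}
A classical $J$ solves the HJB system \eqref{eq:hjb} with $J_T=\Psi$ if and only if $Z$ solves the decoupled linear equations
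\begin{equation}
\cL^{\bar u^i}Z^i=c^iZ^i,\qquad Z^i_T=e^{-\psi^i},\qquad i=1,\dots,N.
\label{eq:linear}
\end{equation}
\end{thm}

\begin{proof}
The operator $\cL^a$ is the same in every row of \eqref{eq:equalizer}, so multiplying by $\beta$ gives the equivalent identity
\begin{equation*}
c+\cL^a(\beta J)+\ell(a)=0\quad\text{for all }a\in\mathbb{R}^m.
\end{equation*}
This is \eqref{eq:equalizer} with $(\alpha,C,J)$ replaced by $(I,c,-\log Z)$. By Lemma~\ref{lem:equalizer}, the system \eqref{eq:hjb} is therefore equivalent to its version for these data, namely
\begin{equation*}
p^i=g^\top\nabla\log Z^i,\qquad c^i=\cL^{\bar u^i}\log Z^i+\tfrac12\|p^i\|^2.
\end{equation*}
The last right-hand side equals $(\cL^{\bar u^i}Z^i)/Z^i$, by the chain rule $e^{-\varphi}\cL^ae^{\varphi}=\cL^a\varphi+\frac12\|g^\top\nabla\varphi\|^2$. Finally, $J_T=\Psi$ is the same as $Z_T=e^{-\psi}$.
\end{proof}

The argument is pointwise. It places no regularity, growth or ellipticity condition on the data, and the nominal feedbacks may depend on the player, the time and the state.

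\begin{rem}[The Bellman Minimization]
The identity \eqref{eq:equalizer} also follows directly from the minimization form of the HJB equations \cite[eq.~(17)]{tomar}. That form requires
\begin{equation*}
H^i(a):=C^i+\cL^aJ^i+\frac{\alpha_{ii}}2\|a-\bar u^i\|^2+\sum_{j\ne i}\alpha_{ij}\ell^j(a)
\end{equation*}
to have minimum zero, attained at $a=u^i$. Since $\frac12\|a-\bar u^i\|^2=\ell^i(a)+\frac12\|a-u^i\|^2$, the function $H^i$ is row $i$ of \eqref{eq:equalizer} plus $\frac{\alpha_{ii}}2\|a-u^i\|^2$. As $\alpha_{ii}>0$, it has minimum zero at $u^i$ exactly when that affine row vanishes identically. Thus the explicit coupled system need never be derived in order to reach \eqref{eq:linear}.
\end{rem}

We next use the same idea on path space, where the counterpart of \eqref{eq:equalizer} is that the integrand of \eqref{eq:cost} does not depend on the path. Write $D(Q\|P):=\E_Q[\log(dQ/dP)]$. By Jensen's inequality, $D(Q\|P)\in[0,\infty]$, and it is zero only for $Q=P$.

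\begin{thm}[Equilibrium Measures]
\label{thm:measure}
Let the $R^i$ be mutually equivalent, and suppose that $z^i:=\E_{R^i}[e^{-S^i}]<\infty$ for all $i$. Define
\begin{equation}
\frac{dP^{i*}}{dR^i}:=\frac{e^{-S^i}}{z^i}.
\label{eq:gibbs}
\end{equation}
Then, for every probability measure $Q\ll R^i$,
\begin{equation}
\cJ^i(Q,P^{-i*})=-(\alpha\log z)^i+\alpha_{ii}D(Q\|P^{i*}).
\label{eq:gap}
\end{equation}
Hence $\boldsymbol P^*$ is a Nash equilibrium of \eqref{eq:cost} with cost vector $-\alpha\log z$, and each $P^{i*}$ is the unique best response to $P^{-i*}$.
\end{thm}

\begin{proof}
Since $\alpha S=F$, we have almost surely
\begin{equation*}
F^i+\sum_j\alpha_{ij}\log\frac{dP^{j*}}{dR^j}=-(\alpha\log z)^i.
\end{equation*}
Replacing $P^{i*}$ by $Q$ adds $\alpha_{ii}\log(dQ/dP^{i*})$ to the left side, $Q$-almost surely. Taking $\E_Q$ gives \eqref{eq:gap}.
\end{proof}

For $N=1$, this is the usual proof of the Gibbs variational formula \cite{dupuis}.

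\section{Recovery of the Feedback Control}
\label{sec:feedback}

Problem~\ref{prob:nash} also asks that the measures \eqref{eq:gibbs} be induced by feedbacks. This is a one-player question, and it is the only step that needs It\^o calculus. We use the martingale from the proof of \cite[Thm.~4]{tomar}, under the hypothesis on the costs adopted by its authors.

\begin{ass}
\label{ass:bdd}
Every $c^i$ and every $\psi^i$ is continuous and has a finite lower bound.
\end{ass}

Under this assumption, $z^i$ is bounded uniformly in the initial point $(t,x)$. Only bounded solutions of \eqref{eq:linear} can therefore have the path integral representation. As in \cite{tomar}, the existence of a classical solution is a hypothesis.

\begin{cor}[Path Integral and Feedback Equilibrium]
\label{cor:feedback}
Let Assumption~\ref{ass:bdd} hold, and let $Z$ be a bounded positive classical solution of \eqref{eq:linear}. Then, for every initial point $(t,x)$, we have $Z^i_t(x)=\E_{R^i}[e^{-S^i}]$, and the feedback
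\begin{equation*}
u^{i*}=\bar u^i+g^\top\nabla\log Z^i
\end{equation*}
induces $P^{i*}$. These feedbacks solve Problem~\ref{prob:nash} from every initial point, with cost vector $J_t(x)=-\alpha\log Z_t(x)$.
\end{cor}

\begin{proof}
Put $p^i=g^\top\nabla\log Z^i$ and
\begin{equation*}
M_s:=\exp\Big(-\int_t^s c^i_r(x_r)\,dr\Big)\frac{Z^i_s(x_s)}{Z^i_t(x)}.
\end{equation*}
Under $R^i$, It\^o's formula and \eqref{eq:linear} give $dM_s=M_s(p^i_s)^\top d\bar w^i_s$ for $s<T$. Being bounded and continuous, $M$ is a martingale on $[t,T]$. It is also positive, so $\int_t^T\|p^i_s\|^2ds=\int_t^T M_s^{-2}\,d\langle M\rangle_s$ is almost surely finite, and $\log M_T$ is the right side of \eqref{eq:induce}.

The terminal condition gives $M_T=e^{-S^i}/Z^i_t(x)$. Since $\E_{R^i}[M_T]=1$, we obtain $Z^i_t(x)=z^i$ and $M_T=dP^{i*}/dR^i$. Theorem~\ref{thm:measure} gives the remaining claims.
\end{proof}

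\section{Example}
\label{sec:example}

The reduction to $\alpha=I$ explains the symmetric experiment in \cite[Sec.~V]{tomar}. There $N=2$, $n=1$,
\begin{equation*}
\alpha=\begin{bmatrix}1&\gamma\\ \gamma&1\end{bmatrix},\qquad C^i_t(x)=\frac q2(x-m^i_t)^2,
\end{equation*}
with $|\gamma|<1$, $q>0$ and opposite targets $m^2_t=-m^1_t$. The terminal costs have the same form. With $\kappa:=(1+\gamma)/(1-\gamma)$, completing the square in $c=\beta C$ gives
\begin{equation*}
c^i_t(x)=\frac{q}{2(1+\gamma)}\Big[(x-\kappa m^i_t)^2+(1-\kappa^2)(m^i_t)^2\Big],
\end{equation*}
and likewise for $\psi^i$. The term without $x$ cancels in \eqref{eq:gibbs}. Each player therefore acts as an isolated controller whose target is multiplied by $\kappa$ and whose tracking weights are divided by $1+\gamma$. The simulated values $\gamma=-0.6,\,0,\,0.6$ give $\kappa=\frac14,\,1,\,4$, in line with the attraction and repulsion reported there.

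\section{Conclusion}

The HJB system of the cross-log-likelihood game is an equalizer identity. When the interaction matrix is nonsingular, row operations turn it into the identity for $N$ independent controllers, and the linearization theorem of Tomar and Tanaka follows from the scalar logarithmic transformation. For equivalent reference measures and finite normalizing constants, the path-space form of the identity verifies the equilibrium directly and shows that a unilateral deviation raises player $i$'s cost by exactly $\alpha_{ii}$ times its KL divergence from equilibrium.

\end{document}
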